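# The Additive Approximation Threshold for Cranial Bandeau Remodeling with Rearrangement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Surgery for *craniosynostosis* reshapes a strip of an infant's skull by cutting it and fitting the pieces to a template. Drake et al. modeled this task as the minimization of the area between two curves. They showed that, once the pieces may be rearranged, their problem admits no approximation ratio unless P = NP. This does not tell us how much area an efficient planner has to give up.

We determine that amount up to a constant factor. Consider a curve of unit length that is long enough for its template, with both curves of bounded slope and bounded total turning, and fix a positive matching tolerance. With $k$ pieces, the best additive error attainable in polynomial time is $\Theta(k^{-2}(\log k)^{-2/3})$ unless P = NP. If the planner may use $(1+\eta)k$ pieces, for a small constant $\eta>0$, it is $\Theta((\eta k\log k)^{-2})$. The lower bounds hold for convex curves.

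**Keywords:** Surgical planning, Approximation algorithms, Linear programming, Hardness of approximation

## 1 Introduction

In craniosynostosis the plates of an infant's skull join too early, and the head grows into an abnormal shape. A common operation removes the *bandeau*, a strip of bone above the eyes, and cuts it so that it can be bent onto a template. In larger operations the pieces are also separated and put back in a different order.

Drake et al. [6] turned the planning of these operations into the *curve reshaping problem*. A deformed curve is cut into pieces, both ends of each piece are clamped to an ideal curve, and the area left between the curves is minimized. They solved the problem by dynamic programming when the pieces keep their order. With rearrangement, they proved that even recognizing instances of cost zero is strongly NP-hard.

This excludes every multiplicative guarantee. The outcome of an operation, however, depends on the area that remains, and an infinite ratio may hide a tiny area. We therefore ask:

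> *With $k$ pieces and rearrangement, how close in area to the best plan can an efficient algorithm come?*

The scale to beat is $k^{-2}$. Nearly uniform cuts leave area $O(k^{-2})$, and keeping the order can lose that much. For example, let the deformed curve be a segment followed by a finely sampled circular arc, and let the ideal curve have these parts in the opposite order. One exchange gives a perfect fit. Laying straight pieces along the arc costs $\Omega(k^{-2})$.

### 1.1 Related Work

Two theses continue the work in [6]. Drygala [7] proves NP-hardness for a model of cranial vault remodeling and tests heuristics for it. Rundström [13] studies an integer programming formulation and a local-ratio approach. We know of no earlier algorithm with additive error $o(k^{-2})$, and of no lower bound near that scale. The rate $k^{-2}$ itself is classical for inscribed polygons [12].

Exact rearrangement of strings is the *minimum common string partition* problem. It is APX-hard [10], has an $O(\log n\log^* n)$-approximation [5], and is fixed-parameter tractable in the number of blocks [3]. These results count pieces in a perfect fit, whereas our pieces may be scaled and may fit imperfectly. The $k$-Fréchet distance [1] also compares curves piece by piece, but it does not move the pieces.

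We borrow several ideas. Grouping items into types and rounding a vertex of a linear program comes from bin packing [8, 11]. We count types with Bronshtein's entropy bound [2]. Our reduction starts from a variant of the result of Goldstein, Kolman and Zheng [10], and uses a greedy code in the manner of Gilbert [9].

### 1.2 Our Contributions and Outline

We give matching upper and lower bounds for the area cost of [6]. For $\eta\ge0$ put
$$\eta_*=\max\{\eta,(\log k)^{-2/3}\},\qquad E_\eta(k)=(\eta_*k\log k)^{-2}.$$
In particular $E_0(k)=k^{-2}(\log k)^{-2/3}$.

Section 2 states the model. Section 3 gives a polynomial time algorithm that uses at most $(1+\eta)k$ pieces and comes within $O(E_\eta(k))$ of the best plan with $k$ pieces (Theorem 3.6). Section 4 shows that, for $\eta=0$ and for every small fixed $\eta>0$, coming within a small constant times $E_\eta(k)$ is NP-hard (Theorem 4.4).

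The exponent $2/3$ balances two losses. Spending $\eta k$ cuts on making all pieces short lets us describe them by few shapes, at an error of order $(\eta k\log k)^{-2}$. Saving those cuts elsewhere costs area of order $\eta k^{-2}$.

## 2 Computational Model

### 2.1 Curve Reshaping with Rearrangement

A *curve* is the graph of a continuous piecewise linear function with rational vertices. We parametrize it by length from left to right, and identify its arcs with intervals. An arc $I$ has length $|I|$ and chord length $\mathrm{ch}(I)$. Its *turning* $\theta(I)$ is the sum of the absolute turning angles at its interior vertices.

The *area between* two paths with common endpoints is the integral of the absolute winding number of the loop they form. For two graphs it is the integral of their absolute difference. It satisfies the triangle inequality. It is also at most the integral of the absolute Jacobian of any Lipschitz homotopy between the paths that fixes the endpoints.

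The *normalized copy* of an arc is obtained by translating, rotating and scaling it so that it runs from $0$ to $1$ in $\mathbb C$. Let $d(I,J)$ be the area between the normalized copies of $I$ and $J$. Clamping $I$ to the endpoints of $J$ leaves area
$$a(I,J)=\mathrm{ch}(J)^2\,d(I,J).$$
The *ratio* of the pair is $\mathrm{ch}(J)/\mathrm{ch}(I)$. As in [6], the arcs *match* if their ratio lies in $[1-\alpha,1+\alpha]$.

An instance consists of a deformed curve $f$, an ideal curve $g$, a penalty $\delta\ge0$, and an integer $k$ in unary. A *plan* partitions $f$ into arcs $I_i$ and chooses a matching arc $J_i$ of $g$ for each. The $J_i$ may overlap and may come in any order. The cost is
$$\sum_i a(I_i,J_i)+\delta\,\Big|g\setminus\bigcup_iJ_i\Big|. \tag{CR}$$
Let $\mathrm{OPT}_k$ be the infimum of the cost over plans with at most $k$ pieces.

We count pieces rather than cuts, and measure the uncovered part by length. Cuts and clamps may lie anywhere on the curves, so the algorithm adds its own points to the discretization. As in the area cost of [6], pieces are not reversed.

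### 2.2 Regular Instances

Fix $\alpha\in(0,1)$ and $K\ge2$. An instance is *regular* if both curves have absolute slope at most $K$ and turning at most $K$, and
$$|f|/K\le |g|\le(1+\alpha/2)|f|.$$
The last inequality says that there is enough bone. Corners and nonconvex curves are allowed.

Until Section 4 we take a regular instance, scaled so that $|f|=1$. Implicit constants depend only on $\alpha$ and $K$, the notation $\tilde O$ hides powers of $\log k$, and $k$ exceeds a suitable constant. Every arc satisfies
$$\mathrm{ch}(I)=\Theta(|I|),\qquad \mathrm{ch}(I)\ge(1-\theta(I)^2/2)\,|I|. \tag{2.1}$$
"Disjoint" always means having disjoint interiors. The turnings of disjoint arcs of one curve sum to at most $K$.

**Lemma 2.1.** *(a) Any two arcs satisfy $d(I,I')=O(\theta(I)+\theta(I'))$.*

*(b) If they lie on one curve, with corresponding endpoints at most $s$ apart along it, then $d(I,I')=O\big((\theta(I)+\theta(I'))\,s/|I|\big)$.*

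**Proof:** Write $\langle p,q\rangle$ for a complex number with real part $O(p)$ and imaginary part $O(q)$. Choose coordinates in which $I$ is normalized, and parametrize it at constant speed by $z_1:[0,1]\to\mathbb C$. Each edge makes an angle of at most $\theta(I)$ with the chord. Hence $z_1'$ and $z_1(x)-x$ are both $\langle1,\theta(I)\rangle$. The linear homotopy to the chord has Jacobian $O(\theta(I))$, and (a) follows by the triangle inequality.

For (b), put $r=s/|I|$ and $\theta=\theta(I)+\theta(I')$. By (a) we may assume that $r$ is below a small constant. The arcs then overlap, so all their edges are within angle $\theta$ of the horizontal. Parametrize $I'$ at constant speed by $z_2$, in the same coordinates. Then $z_2-z_1=\langle r,\theta r\rangle$. The normalized copy $z_3=(z_2-z_2(0))/(z_2(1)-z_2(0))$ therefore satisfies $z_3-z_1=\langle r,\theta r\rangle$ and $z_3'=\langle1,\theta\rangle$. The linear homotopy from $z_1$ to $z_3$ has Jacobian $O(\theta r)$. ∎

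Suppose that $|J|=\Theta(|I|)$ and $|I|=O(H)$. Let $I',J'$ be obtained by moving endpoints by at most $s$, with $|J'|\le|J|$. The lemma gives
$$\begin{aligned}|a(I',J)-a(I,J)|&=O\big(sH(\theta(I)+\theta(I'))\big),\\ |a(I,J')-a(I,J)|&=O\big(sH(\theta(I)+\theta(J)+\theta(J'))\big).\end{aligned}\tag{2.2}$$

Call an arc *flat* if its turning is at most $k^{-1/2}$. Put $\lambda_+=(1+\alpha)(1-1/k)$ and $\lambda_-=(1-\alpha)(1+1/k)$.

**Lemma 2.2.** *Let $R\subseteq f$ and $S\subseteq g$ be unions of $p$ and $q$ disjoint arcs, with $\lambda_+|R|\ge|S|$, and let $h>0$. We can cut $R$ into at most $p+q+|R|/h+O(\sqrt k)$ pieces and place them on matching arcs that cover $S$, with total area $O(h^2)$.*

**Proof:** Concatenate the arcs of $R$ into one tape. Form a second tape, of length at least $\lambda_+|R|$, from the arcs of $S$ followed by $O(1)$ copies of $g$. Map the first tape into the second by $t\mapsto\lambda_+t$.

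Mark $O(\sqrt k)$ points that divide $f$ and $g$ into flat arcs. Cut the first tape at the multiples of $h$, and wherever either tape has a junction or a mark. By (2.1), every ratio lies between $\lambda_+(1-\frac1{2k})$ and $\lambda_+/(1-\frac1{2k})$, so all pairs match. Each point of $g$ is covered $O(1)$ times, so Lemma 2.1(a) bounds the area by $O(h^2)$. ∎

Taking $R=f$, $S=g$ and $h=4/k$ gives a plan with at most $k/2$ pieces and cost $O(k^{-2})$. We call it the *coarse plan*.

## 3 Linear Programming Algorithm

We work with incomplete plans whose pieces are short. Fix $H$ with $1/k\le H\le(\log k)/k$. A *$\rho$-draft* is a list of pairs $(I_i,J_i)$, together with a finite union of arcs $U\subseteq g$, such that:

1. the $I_i$ are disjoint and have length at most $H$;
2. every ratio lies in $[1-\alpha-\rho,\,1+\alpha+\rho]$;
3. the *waste*, consisting of $f\setminus\bigcup I_i$ and $g\setminus(U\cup\bigcup J_i)$, has total length at most $\rho$.

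Its cost is $\sum a(I_i,J_i)+\delta|U|$. We will show that good plans give good drafts, that a linear program finds a good draft, and that drafts can be completed to plans.

### 3.1 Shortening the Pieces

An additional clamp can increase the area. The next lemma shows that clamping at the closest approach within each of a row of equal cells does not.

**Lemma 3.1.** *Let $u$ be continuous on an interval divided into $n$ cells of length $b$. Let $x_j$ minimize $|u|$ on the $j$-th cell, and let $v$ interpolate $u$ linearly between the $x_j$. Then $\int_{x_1}^{x_n}|u-v|\le\int|u|$.*

**Proof:** Let $\mu$ be the step function equal to $\mu_j=u(x_j)$ on the $j$-th cell. On that cell either $\mu_j=0$, or $u$ has constant sign and $|u|\ge|\mu_j|$. Hence $\int|u-\mu|=\int|u|-b\sum|\mu_j|$.

Suppose that $x_j<x_{j+1}$, and let $p,q\le b$ be their distances from the common boundary of their cells. Then
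$$\int_{x_j}^{x_{j+1}}|v-\mu|=|\mu_{j+1}-\mu_j|\,\frac{p^2+q^2}{2(p+q)}\le\frac b2\big(|\mu_j|+|\mu_{j+1}|\big).$$
Sum over $j$ and apply the triangle inequality. ∎

**Lemma 3.2.** *A plan with $m\le k$ pieces and cost $O(k^{-2})$ yields an $\tilde O(k^{-1/2})$-draft with at most $m+O(1/H)$ pairs, at additional cost $\tilde O(k^{-5/2})$.*

**Proof:** Let $U$ be the uncovered set of the plan. Choose a constant $\theta_0>0$ such that every line within angle $2\theta_0$ of a chord of $g$ has absolute slope at most $2K$. Mark $O(1)$ points that divide $f$ into arcs of turning at most $\theta_0$.

*Writing pieces as graphs.* Consider a pair $(I,J)$, and let $\Gamma$ be the clamped copy of $I$. If $I$ has no interior mark, then $\Gamma$ is the graph of a $2K$-Lipschitz function over the same range as $J$. We call it a *whole strand*.

There are $O(1)$ other pairs. In such a pair, suppose that a point inside an edge of $\Gamma$ is at distance $D$ from $J$. Since $\Gamma$ is a $K$-Lipschitz graph in a rotated frame, two opposite sectors at this point, of radius $D$ and constant angle, avoid both $\Gamma$ and $J$. Their winding numbers differ by one, so $a(I,J)=\Omega(D^2)$. Thus $\Gamma$ lies within $O(1/k)$ of $J$. Two points of $\Gamma$ on one vertical line are therefore $O(1/k)$ apart, and by (2.1) they are $O(1/k)$ apart along $\Gamma$.

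Split $\Gamma$ at the marks and trim length $C/k$ from both ends of each part, for a large constant $C$. Call the surviving parts *strands*. Before trimming, each had its chord within angle $\theta_0$ of a chord of $g$, so it is a $2K$-Lipschitz graph. A vertical line through a strand crosses $\Gamma$ exactly once. It therefore separates the endpoints and also crosses $J$, and the winding number between the two crossings is $\pm1$.

Consequently these strands lie over disjoint ranges, and the areas between them and $g$ sum to at most $a(I,J)$. The discarded part of $\Gamma$ has length $O(1/k)$. So does the part of $J$ outside these ranges, since the projection of $\Gamma$ contains that of $J$.

*Cutting the strands.* Fix a small constant $c>0$. For a strand of width $w$, let $u$ be its height above $g$. If $w\le2cH$, keep it if it is whole, and discard it otherwise. If $w>2cH$, apply Lemma 3.1 with $\lceil w/(cH)\rceil$ cells. For a whole strand, take $x_1$ and $x_n$ to be the endpoints, where $u=0$. For the others, discard the parts outside $[x_1,x_n]$.

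Pair the portions of the strand and of $g$ over each nondegenerate $[x_j,x_{j+1}]$. The corresponding arcs of $f$ have length at most $H$ if $c$ is small. There are at most $m+O(1/H)$ pairs, and the waste so far is $O(H)$.

Discard the pairs on which $|v'|>k^{-1/2}$. Their total width is at most
$$2k^{1/2}\sum|u(x_j)|=O\Big(k^{1/2}H^{-1}\sum\int|u|\Big)=O(k^{-1/2}).$$

*Reclamping.* For each remaining pair $(I',J')$, reclamping is a similarity with complex factor $\zeta=1+O(k^{-1/2})$. The ratio thus changes by $O(k^{-1/2})$. Let $y(x)=O(H\theta(I'))$ be the height of this portion of the strand above its own chord, and let $\sigma(x)$ be the point of the chord of $J'$ with abscissa $x$. The reclamped piece is $\sigma+i\zeta y$, while the graph of $g+u-v$ is $\sigma+iy$. The linear homotopy between them gives
$$a(I',J')\le\int_{x_j}^{x_{j+1}}|u-v|+O\big(k^{-1/2}H^2\theta(I')\big).$$
Summing and applying Lemma 3.1 finishes the proof. ∎

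### 3.2 Finding a Draft

We classify short pieces using the following result.

**Lemma 3.3** ([2])**.** *The convex $1$-Lipschitz functions from $[0,1]$ to $[-1,1]$ can be covered by $\exp(O(\varepsilon^{-1/2}))$ balls of radius $\varepsilon\le1$ in the uniform norm.*

Divide both curves into *cells* of length $k^{-4}$, the last one possibly shorter. Group the cells into *blocks* of $\lceil k^{7/2}\rceil$ consecutive cells. The first and last blocks may be shorter, and we try every *offset* of the block boundaries. A *grid arc* is a union of consecutive cells within one block. A *candidate* is a grid arc $I$ of $f$ with $k^{-2}\le|I|\le H$ and $\theta(I)\le1$.

Let $\bar\theta(I)$ be the least number $2^j/k$, with integer $j\ge0$, that is at least $\theta(I)$. Group the candidates by $\bar\theta$ and by chord length, rounded down to a power of $1+k^{-1/8}$. In each group, greedily choose a maximal set of representatives at pairwise $d$-distance greater than $C\bar\theta/\log^2k$. Assign each candidate to a representative $I_t$ within that distance, and call $t$ its *type*.

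The normalized copy of a candidate is the graph of a function whose derivative has size and total variation $O(\bar\theta)$. This function is a difference of two convex $O(\bar\theta)$-Lipschitz functions vanishing at $0$. By Lemma 3.3, a group has at most $k^{1/16}$ representatives if $C$ is large. There are $\tilde O(k^{1/8})$ groups, so the number of types is $T\le k^{1/4}$.

Over any $2k$ disjoint arcs we have $\sum\bar\theta=O(1)$. Hence, if a draft has at most $2k$ pairs and its pieces are candidates, then
$$\sum_i|a(I_i,J_i)-a(I_{t(i)},J_i)|=O(H^2/\log^2k), \tag{3.1}$$
where $t(i)$ is the type of $I_i$.

Our program has a variable $y_I$ for each candidate. It has a variable $z_{t,J}$ for each type $t$ and each grid arc $J$ of $g$ such that the ratio of $(I_t,J)$ is within $3k^{-1/8}$ of $[1-\alpha,1+\alpha]$. The variables $u_e$ and $w_e$ indicate that a cell $e$ belongs to $U$ or to the waste. All variables are nonnegative. For a budget $k'\le2k$, the program is
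$$\begin{aligned}\min\ &\sum_{t,J}a(I_t,J)\,z_{t,J}+\delta\sum_e|e|\,u_e\\
\text{s.t. }&\sum_{I\supseteq e}y_I+w_e=1&&\text{for each cell }e\text{ of }f,\\
&\sum_{t,\;J\supseteq e}z_{t,J}+u_e+w_e\ge1&&\text{for each cell }e\text{ of }g,\\
&\sum_{I\text{ of type }t}y_I=\sum_Jz_{t,J}&&\text{for each type }t,\\
&\sum_Iy_I\le k',\qquad\sum_e|e|\,w_e\le k^{-1/4}.\end{aligned}\tag{LP}$$

**Lemma 3.4.** *(a) For more than half of the offsets, a plan as in Lemma 3.2 gives a solution of (LP) with budget $m+O(1/H)$, at additional cost $O(H^2/\log^2k)$.*

*(b) A vertex of (LP) can be turned in polynomial time into a $k^{-1/10}$-draft with at most $k'$ pairs, at additional cost $O(H^2/\log^2k)$.*

**Proof:** (a) Start with the draft of Lemma 3.2. Discard the pairs with $|I|<2k^{-2}$ or $\theta(I)>1$, which have total length $O(H)$. Also discard the pairs that cross a block boundary on either curve. Their total length averages $O(H\sqrt k)$ over the offsets, so it is $\tilde O(k^{-1/2})$ for more than half of them.

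Shrink the remaining arcs, and the components of $U$, to cell boundaries. This adds waste $O(k^{-3})$ and changes the ratios by $O(k^{-2})$. By (2.2) it adds cost $O(k^{-3}H)$. The result is an integral solution of (LP), and (3.1) bounds its value.

(b) The cell constraints and nonnegativity define a product of polyhedra, one for each block. Each is integral, because the columns of its matrix have consecutive ones. There are only $T+2$ other constraints, so the vertex lies in a product of faces whose dimensions sum to at most $T+2$. In particular, it is integral on all but $T+2$ blocks.

Weight each variable by the length of its arc or cell. We claim that rounding every variable down loses total weight $O(k^{-1/4})$. A block of $f$ carries weight $O(k^{-1/2})$ in all. For a block of $g$, the vertices of the polyhedron are minimal covers by intervals. They cover each cell at most twice, so they too have weight $O(k^{-1/2})$. The recession cone is the nonnegative orthant. A point in a face of dimension $r$ is therefore a convex combination of vertices plus a nonnegative vector with at most $r$ nonzero coordinates. Rounding it down loses $O(k^{-1/2}+rH)$. Summing over the nonintegral blocks proves the claim.

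After rounding we have disjoint candidates on $f$, and $\lfloor z_{t,J}\rfloor$ slots of type $t$ on each arc $J$. Within each type, pair as many candidates with slots as possible. All arcs of one type have comparable lengths, so the type constraints and the claim show that the unpaired ones have total length $O(k^{-1/4})$.

Let $U$ consist of the cells with $u_e\ge1$. Waste arises only from nonintegral blocks, cells with $w_e\ge1$, and unpaired arcs, so it has length $O(k^{-1/4})$. The ratios are within $O(k^{-1/8})$ of the allowed range, and (3.1) bounds the cost. ∎

### 3.3 Completing a Draft

The waste of a draft is short, but it may have $\Omega(k)$ components, and we cannot afford a piece for each. We first slide the pieces to gather the waste together.

**Lemma 3.5.** *A $k^{-1/10}$-draft with $m\le2k$ pairs can be turned in polynomial time into a plan with at most $m+k^{0.99}$ pieces, at additional cost $O(k^{-2.04})$.*

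**Proof:** Put $\rho=k^{-0.1}$ and $s=k^{-1.05}$. Choose a minimal subfamily of the $J_i$ with the same union, and call its members *essential*. They cover each point at most twice. Choose disjoint arcs $O_i\subseteq J_i$ with the same union, taking $O_i$ empty when $J_i$ is not essential.

*Step 1: sliding along $g$.* Move each component of $U\cup\bigcup J_i$ to the left by $w\bmod s$, where $w$ is the length of waste to its left. The component carries its part of $U$, its essential arcs and its $O_i$. The other $J_i$ stay in place.

The components remain disjoint, and every gap except the last now has length a multiple of $s$. So there are at most $\rho/s+1=k^{0.95}+1$ gaps. The essential arcs have total turning $O(1)$ both before and after the move. By (2.2) the cost grows by $O(sH)$, and by (2.1) the chord lengths change by $O(H)$ in total.

*Step 2: recutting $f$.* Let $\ell_i$ be the number closest to $|I_i|$ in $[\mathrm{ch}(J_i)/\lambda_+,\ \mathrm{ch}(J_i)/\lambda_-]$. Every flat arc of length $\ell_i$ matches $J_i$. We have $\ell_i=\Theta(|I_i|)$, and condition 2, (2.1) and Step 1 give $\sum|\ell_i-|I_i||=O(\rho)$.

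Give pair $i$ the weight $|\ell_i-|I_i||$ plus the length of the gap just before $I_i$. Going along $f$, divide the pairs greedily into $O(\rho/s)=O(k^{0.95})$ consecutive groups. Each group either has weight at most $s$ or is a single heavier pair, which we drop.

In each remaining group, lay arcs of lengths $\ell_i$ end to end, starting at the group's left end. No endpoint moves by more than $s$. Drop the arcs that pass the group's old right end, which have total length $O(H)$ per group. The surviving arcs are disjoint. Finally drop the $O(\sqrt k)$ of them that are not flat.

All surviving pairs match, and by (2.2) the cost has grown by $O(sH)$. Let $R$ be the unused part of $f$. Let $S$ consist of the gaps on $g$ and the $O_i$ of the dropped pairs. Then $R$ has $O(k^{0.95})$ components, and $|R|+|S|=\tilde O(k^{-0.05})$.

*Step 3: releasing spare bone.* Call $\lambda_+\ell_i-|O_i|$ the *margin* of a surviving pair. By regularity, the margins sum to at least $\lambda_+(1-|R|)-|g|\ge\alpha/4$. There are $\Omega(1/H)$ surviving pairs, and at most $2k$. Drop the $\lceil k^{0.96}\rceil$ pairs of largest margin. Their margins sum to at least $\alpha k^{-0.04}/8>|S|$. The enlarged sets therefore satisfy $\lambda_+|R|\ge|S|$, and $|R|=\tilde O(k^{-0.04})$.

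Apply Lemma 2.2 with $h=k^{-1.02}$. Each dropped pair removed one piece and added at most one arc to $S$, so the plan has at most $m+\tilde O(k^{0.98})$ pieces. Its uncovered set lies in the translated copy of $U$. The added area is $O(sH+h^2)=O(k^{-2.04})$. ∎

### 3.4 The Guarantee

**Theorem 3.6.** *There are constants $C$ and $k_0$, depending only on $\alpha$ and $K$, and a polynomial time algorithm with the following property. Given a regular instance with $k\ge k_0$ and a number $\eta\in[0,1]$, it returns a plan with at most $(1+\eta)k$ pieces and cost at most*
$$\mathrm{OPT}_k+C\,|f|^2E_\eta(k).$$

**Proof:** Scale so that $|f|=1$. Set $H=C_0/(\eta_*k)$, with $C_0\ge1$ so large that the term $O(1/H)$ in Lemma 3.4(a) is at most $\eta_*k/4$. Solve (LP) for every offset with $k'=(1+\eta)k-k^{0.99}$. Apply Lemmas 3.4(b) and 3.5 to the best optimal vertex. This gives at most $(1+\eta)k$ pieces. Since $H^2/\log^2k=O(E_\eta(k))$, it remains to exhibit a solution of (LP) of value $\mathrm{OPT}_k+O(E_\eta(k))$.

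Take a plan with at most $k$ pieces and cost at most $\mathrm{OPT}_k+k^{-3}$. Some offset works in Lemma 3.4(a) both for this plan and for the coarse plan. If $\eta_*=\eta$, the first solution already meets the budget.

Otherwise $\eta_*=(\log k)^{-2/3}$. Take the convex combination of the two solutions with weight $\eta_*$ on the coarse one. It uses a budget of at most $k-\eta_*k/2+\eta_*k/4\le k'$. The combination adds $O(\eta_*k^{-2})$ to the value, and $\eta_*k^{-2}=E_\eta(k)$.

Finally, (LP) has polynomial size, and areas between rational arcs are computable in polynomial time. Lengths and angles may be rounded to relative precision $k^{-10}$, because every output pair matches with slack $\Omega(1/k)$. ∎

**Corollary 3.7.** *On any family of regular instances with $\mathrm{OPT}_k=\Omega(|f|^2k^{-2})$, the algorithm with $\eta=0$ has approximation ratio $1+O((\log k)^{-2/3})$.*

## 4 Hardness of a Smaller Additive Error

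We now show that Theorem 3.6 is tight. A *common partition* of strings $X$ and $Y$ cuts $X$ into blocks that can be permuted to spell $Y$. We need the APX-hardness of this problem [10] with a gap linear in the length, and include a short derivation.

**Lemma 4.1.** *There is $\gamma\in(0,1)$ for which the following is NP-hard. Given strings $X,Y$ of length $m$ with the same letter counts, and $\kappa\le m$, distinguish whether some common partition has at most $\kappa$ blocks (Yes), or all have more than $\kappa+\gamma m$ blocks (No).*

**Proof:** For some $\gamma_0>0$ it is NP-hard, given a $3$-regular graph on $n$ vertices and an integer $h$, to distinguish independence number at least $h$ from less than $h-\gamma_0n$ [4].

Take two letters $e,e'$ for each edge $e$, and give $X$ the word $ee'$. For a vertex with edges $a,b,c$, give $Y$ the word $aa'bb'cc'$, and give $X$ the words $a'b$ and $b'c$. Add one-letter words to equalize the letter counts. Follow every word of $X$ by $\#$ and every word of $Y$ by $\ast$. Equalize again by appending a run of $\ast$ to $X$ and a run of $\#$ to $Y$. Then $m=O(n)$.

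No adjacent pair containing a separator occurs in both strings, so all blocks have length at most two. The word of a vertex can always supply the two blocks $a'b$ and $b'c$. It supplies three blocks of length two only by using $aa'$, $bb'$ and $cc'$, each of which occurs once in $X$. Hence the least number of blocks is $m-2n$ minus the independence number. Take $\kappa=m-2n-h$. ∎

The reduction engraves $X$ and $Y$ on a circular arc, using $\Theta(\log m)$ vertices per letter. A close fit will then reveal a common partition. We also attach a straight tail to $f$. It fits better the more pieces it receives, which puts a price on every piece spent on the strings. Throughout, $m$ is large.

### 4.1 Encoding Strings as Curves

Put $n=\lceil2\log_2m\rceil$ and $\ell=6n$. A *codeword* is a sequence $z_0,\dots,z_{\ell-1}\in\{0,\dots,15\}$ with $z_0=z_{\ell-1}=0$. Its *symbols* are the numbers $z_{r-1}-2z_r+z_{r+1}$, where $z_{-1}=z_\ell=0$.

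**Lemma 4.2.** *We can find $m$ codewords in polynomial time such that any two runs of $n$ consecutive symbols, taken from different codewords or from different positions of one codeword, disagree in more than $n/2$ places.*

**Proof:** Choose the codewords one at a time. Draw the free entries of the next one uniformly, from left to right. Compare one of its runs with a run that starts earlier in it or lies in an earlier codeword. Except at two places, each comparison involves a fresh entry $z_{r+1}$, so it is an agreement with conditional probability at most $1/16$. The probability of at least $n/2$ agreements is thus at most $2^n16^{2-n/2}\le256/m^2$. There are at most $m\ell^2$ pairs of runs, so a valid codeword exists. We find it by trying all $16^{\ell-2}=m^{O(1)}$ choices. ∎

Give each letter its own codeword. Let $N=m\ell$, $\varphi=1/(10N)$ and $\omega=(2+i\varphi)/(2-i\varphi)$. Concatenate the codewords of the letters of $X$ into $z_0,\dots,z_{N-1}$, put $z_N=0$, and define
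$$F_j=-i\,\omega^j\big(1+\varphi^2z_j/100\big),\qquad 0\le j\le N.$$
Define $G_j$ from $Y$ in the same way. The curve $g$ has vertices $G_j$. The curve $f$ has vertices $F_j$, and its last edge is prolonged by a *tail* of length $b\le1/20$, to be chosen later. Set $\delta=1$.

Apart from the tail, both curves lie within $O(\varphi^2)$ of the unit circle and have edges of length $\varphi+O(\varphi^2)$. At a vertex with symbol $\sigma\in[-30,30]$, the turning angle is
$$(1-\sigma/100)\,\varphi+O(\varphi^2). \tag{4.1}$$
So both curves are convex with turning $0.1+o(1)$, and the instance is regular. Every clamped piece is the graph of a function of absolute slope at most $1/4$, so all areas are integrals of vertical distance.

A common partition with $\kappa$ blocks gives $\kappa$ pieces that use all of $f$ except the tail and cover $g$ exactly, by rotations about the origin. The next lemma is an approximate converse.

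**Lemma 4.3.** *There is a constant $c_1>0$ with the following property. Suppose that $p$ disjoint arcs of $f$ are placed on matching arcs of $g$, with total area at most $c_1\varphi^2$ and uncovered length at most $c_1$. Then $X$ and $Y$ have a common partition with at most $p+\gamma m/2$ blocks.*

**Proof:** We may assume that $p\le m$. Put $\xi=(1-\alpha)/1000$ and $\beta=\gamma/52$, and let $c'>0$ be small in terms of $\xi$. Choose disjoint arcs $O_i\subseteq J_i$ with the same union as the $J_i$.

Call an index $j$ *good* if the three edges from $G_{j-1}$ to $G_{j+2}$ lie in one $O_i$, and the area between them and the clamped piece $\Gamma_i$ is at most $c'\varphi^3$. At most $O(m)+O(c_1/c')N$ indices are bad. This is at most $\beta N$ if $c_1$ is small.

*Reading one symbol.* Let $j$ be good, and regard $\Gamma=\Gamma_i$ and $g$ as functions. Their second derivatives are positive measures, with atoms of size at least $0.6\varphi$ spaced at least $(1-\alpha)\varphi/2$ apart. Take $r\in\{\xi\varphi/2,\xi\varphi\}$ and a center within $\xi\varphi$ of the horizontal range of the edge $G_jG_{j+1}$. Let $\chi\ge0$ be smooth, equal to $1$ within $r$ of the center, and zero beyond $2r$, with $\chi''=O(r^{-2})$. For small $c'$,
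$$\Big|\int\chi\,d\Gamma'-\int\chi\,dg'\Big|=\Big|\int\chi''(\Gamma-g)\Big|\le\xi\varphi.$$

With $r=\xi\varphi/2$, this shows that every atom of either measure in that range is within $\xi\varphi$ of an atom of the other. So $\Gamma$ has consecutive vertices whose abscissas are within $\xi\varphi$ of those of $G_j$ and $G_{j+1}$. Let the first be the image of $F_{\pi(j)}$. With $r=\xi\varphi$, we see that its slope jump differs from that at $G_j$ by at most $\xi\varphi$.

Over the three edges, $\Gamma-g$ has $O(1)$ slope jumps of size $O(\varphi)$ and has $L^1$ norm $O(\varphi^3)$. Hence $\Gamma-g=O(\varphi^2)$ and $\Gamma'-g'=O(\varphi)$ there. Corresponding vertices are therefore at most $2\xi\varphi$ apart, and the two turning angles differ by at most $\xi\varphi+O(\varphi^2)$. By (4.1), $F_{\pi(j)}$ and $G_j$ carry the same symbol.

Comparing edge lengths shows that the ratio $\lambda$ of the pair satisfies $|\lambda-1|\le5\xi$. The map $\pi$ is injective, since it takes values at interior vertices of disjoint pieces, and distinct $G_j$ are more than $4\xi\varphi$ apart.

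*Choosing windows.* Choose a position in $[\ell/3,2\ell/3]$ that is bad in at most $3\beta m$ of the $m$ codewords on $g$. Call the indices at this position *anchors*. A *window* runs from one anchor to the next. Keep a window if both anchors are good, they lie in the same $O_i$, and it contains at most $\ell/20$ bad indices. These conditions reject at most $6\beta m$, $p-1$ and $20\beta m$ windows, respectively.

*Excluding drift.* Let $j_0$ be the first anchor of a kept window. Vertices whose indices differ by $t=O(\ell)$ are at distance $t\varphi+o(\varphi)$. Hence each good $j$ in the window satisfies $|\lambda(\pi(j)-\pi(j_0))-(j-j_0)|\le5\xi$. Put $\mu=1/\lambda-1$, so that $|\mu|\le6\xi$. The integer
$$e_j=\pi(j)-\pi(j_0)-(j-j_0)$$
is then within $6\xi$ of $\mu(j-j_0)$.

If some $e_j\ne0$, then $|\mu|\ell\ge1-6\xi$. There is then a positive integer $t\le0.6\ell$ with $|\mu|t$ within $3\xi$ of $1/2$, and no two indices of the window at distance $t$ can both be good. There are at least $0.4\ell$ such pairs, and each index lies in at most two. This gives at least $0.2\ell$ bad indices, a contradiction. So $\pi$ is a translation on the good indices of the window.

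*Reading letters.* The first $2n$ indices of the window lie in one codeword. Among their translates, $n$ consecutive ones lie in one codeword on $f$. At most $\ell/20<n/2$ symbols disagree, so by Lemma 4.2 the letters and the positions coincide. The same holds for the last $2n$ indices.

Thus $\pi$, restricted to the anchors of kept windows, gives an injective letter-preserving map from positions of $Y$ to positions of $X$. It preserves one adjacency for each kept window. Extend it to a letter-preserving bijection. Cutting at the adjacencies that are not preserved gives at most $p+26\beta m=p+\gamma m/2$ blocks. ∎

### 4.2 The Lower Bound

**Theorem 4.4.** *For every $\alpha\in(0,1)$ there are constants $c,\eta_0>0$ such that the following is NP-hard for each fixed $\eta\in[0,\eta_0]$. Given a regular instance with convex curves and a number $W$, distinguish*
$$\mathrm{OPT}_k\le W\qquad\text{from}\qquad\mathrm{OPT}_{\lfloor(1+\eta)k\rfloor}>W+c\,|f|^2E_\eta(k).$$

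**Proof:** Since $g$ is within $O(\varphi^2)$ of the unit circle, a straight piece placed on an arc with chord $x$ has area
$$x^3/12+O(x^5+x\varphi^2),\qquad\text{and at least}\quad x^3/12-O(x\varphi^2). \tag{4.2}$$

*Parameters.* Let $\eta_0=\gamma/40$, and for a small constant $c_2>0$ put
$$k=\Big\lfloor\min\big\{c_2\,m(\log m)^{2/3},\ \gamma m/(4\eta)\big\}\Big\rfloor,$$
omitting the second term if $\eta=0$. Then $k\ge10m$, $\eta k\le\gamma m/4$ and $m=O(\eta_*k)$. It follows that $\varphi^2=\Omega(E_\eta(k))$ and $\varphi^2=o(k^{-2})$. Put
$$A=\frac{(1-\alpha)^3b^3}{12},\qquad V=\frac A{(k-\kappa)^2},\qquad\Delta=\frac{Am}{k^3}.$$
Choose the tail so that $c_1\varphi^2/20\le\Delta\le c_1\varphi^2/10$. Then $b^3=O(\varphi^2k^3/m)=O(c_2^3)$. By taking $c_2$ small, we ensure that $b\le\min\{1/20,c_1/10\}$, and that each error $O(b\varphi^2)+o(\varphi^2)$ below is at most $\gamma\Delta/8$.

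*Yes instances.* Cover $g$ at zero cost with $\kappa$ pieces. Cut the tail into $k-\kappa$ equal pieces and place each with ratio $1-\alpha$. By (4.2),
$$\mathrm{OPT}_k\le V+\gamma\Delta/8.$$

*No instances.* Consider a plan with at most $(1+\eta)k$ pieces. We show that it costs at least $V+3\gamma\Delta/8$, so we may assume that its cost is $O(k^{-2})$. Let $q$ pieces lie in the tail, and let $p$ be the number of other pieces.

One of the other pieces may contain a length $x$ of the tail. The lower unit semicircle has second derivative at least $1$, so this straight portion leaves area $\Omega(x^3)-O(\varphi^2)$. Hence $x=O(k^{-2/3})$. The chords assigned to the tail pieces sum to between $(1-\alpha)(b-x)$ and $2b$. By (4.2) and convexity of the cube, for every $Q\ge\max\{q,k/2\}$ the tail pieces cost at least
$$\frac A{Q^2}-O(b\varphi^2)-O(k^{-8/3})\ge\frac A{Q^2}-\frac{\gamma\Delta}8. \tag{4.3}$$

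Suppose first that the other pieces have area greater than $c_1\varphi^2\ge10\Delta$. Take $Q=k+m$. Then $V-A/Q^2\le4Am/(0.9k)^3\le6\Delta$, so the plan costs at least $V+3\Delta$.

Otherwise we apply Lemma 4.3 to the other pieces. They leave at most $c_1$ uncovered, because the tail pieces cover length at most $3b$ and the plan leaves only $O(k^{-2})$ uncovered. We obtain $p>\kappa+\gamma m/2$, so we may take $Q=k-\kappa-\gamma m/4$. Then $A/Q^2\ge V+\gamma\Delta/2$, and (4.3) gives cost at least $V+3\gamma\Delta/8$.

The Yes and No bounds differ by $\gamma\Delta/4=\Omega(E_\eta(k))$, with a constant independent of $\eta$. Take $W$ to be a rational number in $[V+\gamma\Delta/8,\,V+\gamma\Delta/4]$. All coordinates have polynomially many bits, so the reduction runs in polynomial time. ∎

**Corollary 4.5.** *Unless P = NP, the least additive error attainable in polynomial time on regular instances with $k$ pieces is*
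$$\Theta\!\left(\frac{|f|^2}{k^2(\log k)^{2/3}}\right).$$
*With $(1+\eta)k$ pieces, for fixed $\eta\in(0,\eta_0]$, it is $\Theta(|f|^2/(\eta k\log k)^2)$. Both statements remain true when the curves are required to be convex.*

## 5 Conclusion

We have determined how much area an efficient planner must lose in curve reshaping with rearrangement. The loss is a vanishing fraction of the $k^{-2}$ that keeping the pieces in order can cost. That fraction vanishes only as $(\log k)^{-2/3}$, and as $(\log k)^{-2}$ when a small fixed share of additional cuts is allowed.

These results are asymptotic. The constants in our analysis are far too large to give a guarantee for the dozen or so cuts of an actual operation, and we have not tested the linear program on patient data. Our arguments also leave open the threshold for exactly rigid pieces ($\alpha=0$), and the corresponding question for the full cranial vault.
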